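# Few Departures, Drastic Loss: Exact Revenue Bounds for Shrinking Markets via Longest Increasing Subsequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who knows the valuations in a population, but not who holds which, can extract the full surplus when everyone participates. We determine the worst-case fraction that a truthful auction can keep when at most $r$ bidders leave a large market, meaning one in which any $r$ bidders hold a negligible share of the welfare. With combinatorial valuations the answer is $1/(r+1)$. If bidders may also care about which plan the seller implements, as with a public project, the answer is exactly $1/\Lambda_r$. Here $\Lambda_r$ is the expected number of independent uniform draws needed to see an increasing subsequence of length $r+1$. One departure leaves $1/e$ of the revenue, two leave less than a fifth, and $r$ leave $(4+o(1))/r^2$. The lower bound uses one item and holds even if the seller knows the distribution of departures. The matching auction does not use that distribution. For the same valuations we also find the tight order for finite populations, and the tight rate $\Theta(r^{-3/2})$ when bidders leave independently, with possibly different probabilities and at most $r$ departures in expectation.

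## 1 Introduction

Balcan, Prasad, and Sandholm [4] model a shrinking market by a known population $S$ of valuations, of which only a random subset $S_0$ participates. They ask how much of the full-market surplus $W(S)$ an auction can preserve as revenue.

Two of their results are our starting point. Their Theorem C.2 covers arbitrary distributions over submarkets. It gives a guarantee in terms of the fraction $\mu$ of the benchmark that survives and two parameters of their winner diagram. Their Theorem B.1 shows that if valuations are *allocational*, that is, may depend on the whole allocation, revenue can fall exponentially in the number of items. In that example the welfare itself disappears, because a single departure can make every allocation nearly worthless.

This leaves open whether revenue is safe when the welfare survives. We show that it is not. A departed bidder leaves behind an unclaimed identity, which any remaining bidder can claim. A handful of unclaimed identities is enough to destroy most of the revenue of an arbitrarily large market.

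### 1.1 Our contributions

Let $\ell_j$ be the length of the longest increasing subsequence of a uniformly random permutation of $j$ elements, with $\ell_0=0$. Define
$$\Lambda_r=\sum_{j\ge0}\Pr[\ell_j\le r].$$
Then $\Lambda_1=e$ and $\Lambda_2\approx5.09$, and $\Lambda_r=(1/4+o(1))r^2$ as $r\to\infty$.

Let $\Delta_r(S)$ be the total value of the $r$ highest-valued bidders in a fixed efficient outcome for $S$. Any $r$ departures reduce welfare by at most $\Delta_r(S)$.

Our guarantees hold for *plan-based* valuations (Section 2), which include all combinatorial valuations and all public projects. Truthfulness is ex post, and the seller cannot verify identities.

**Theorem 1.1.** *Fix an integer $r\ge1$.*

*(a) For every population $S$ with plan-based valuations there is a truthful randomized auction $\mathcal A$ such that, for every $S_0$ missing at most $r$ bidders,*
$$\mathbb E[\mathrm{Rev}_{\mathcal A}(S_0)]\ge\frac{W(S)-2\Delta_r(S)}{\Lambda_r}.$$

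*(b) For every $\varepsilon>0$ there are a public project with $\Delta_r(S)\le\varepsilon W(S)$ and a distribution $D$ over submarkets missing exactly $r$ bidders such that every truthful auction $M$ satisfies*
$$\mathbb E_{S_0\sim D}[\mathrm{Rev}_M(S_0)]\le\Big(\frac1{\Lambda_r}+\varepsilon\Big)W(S).$$

The market in (b) has one item and an additive welfare function, and every submarket in the support of $D$ keeps a $1-\varepsilon$ fraction of the welfare. So with allocational valuations and unverifiable identities, no positive guarantee can depend only on the number of items and on a bound $\mu<1$ for the surviving welfare, however close $\mu$ is to $1$.

The table lists the optimal worst-case fractions of $W(S)$ as $\Delta_r(S)/W(S)\to0$.

| Valuations | Departures | Fraction | Theorems |
|---|---|---|---|
| combinatorial | at most $r$ | $1/(r+1)$ | 3.4, 4.4 |
| plan-based | at most $r$ | $1/\Lambda_r$ | 1.1 |
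| plan-based | independent, at most $r$ in expectation | $\Theta(r^{-3/2})$ | 5.2 |

The quadratic loss needs a population exponential in $r$. For $n\ge5r$ bidders with $\Delta_r(S)\le W(S)/4$, the worst-case loss factor is $\Theta(r\min\{r,\log(n/r)\})$ (Theorem 5.1).

### 1.2 Related work

*Shrinking markets.* Besides [4], Dobzinski and Uziely [9] study a single private item with correlated values. They show that losing one weak bidder can reduce optimal revenue to an $e/(e+1)$ fraction. In their example it is known which bidder leaves. Our loss comes from not knowing.

*Anonymous auctions.* The closest work is by Tzamos and Wilkens [15]. For digital goods and related settings, they prove a tight $\Theta(k)$ loss when each bidder can be confused with at most $k$ higher ones. Our $1/(r+1)$ bound is an exact analogue for combinatorial auctions, and serves mainly as a point of comparison. Its auction is weakest-type VCG [11, 5] with a guessed type. The gates of Section 4 combine the payment rule of the decreasing price mechanism of [15] with all-or-nothing provision as in [3]. What is new is the distribution over gates and its optimality.

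*Public goods.* Free riding in large populations with independent private values is classical [13, 1], and Csapó and Müller [8] compute profit-maximizing dominant-strategy mechanisms for a given prior. In our markets the empirical distribution of values is known up to $r$ entries.

*Techniques.* Our lower bound sums incentive constraints along a flow, as in [6], and uses equal-revenue values, as in [7]. The flow is a variant of patience sorting, or Hammersley's process [2]. We know of no earlier connection between longest increasing subsequences and optimal revenue.

## 2 Problem formulation

**Valuations.** The seller chooses a *plan* $\alpha$ from a finite set. A plan puts a collection of disjoint bundles on offer and may include a public decision. An outcome is a plan together with an assignment of at most one of its bundles to each participant. No bundle is assigned twice, and the seller keeps unassigned bundles.

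Bidder $i$ has value $v_i(\alpha,B)\ge0$ for receiving $B$, possibly $\emptyset$, under plan $\alpha$. A null plan is worth $0$ to everyone. We call such valuations *plan-based*. Two special cases matter.

- *Combinatorial valuations.* Every collection of disjoint bundles is a plan, $v_i(\alpha,B)=v_i(B)$, and $v_i(\emptyset)=0$.
- *Public projects.* There is one non-null plan. It offers no bundles and is worth $w_i$ to bidder $i$. Equivalently, there is one item, and $i$ has the allocational valuation that equals $w_i$ whenever anybody receives it.

We exclude valuations that depend on whether particular other bidders are served. Some restriction is necessary, by Theorem B.1 of [4].

We write $W(S')$ for the maximum welfare of $S'$, and $X=S\setminus S_0$ for the set of absent bidders. We often abbreviate $W(S)$ and $\Delta_r(S)$ to $W$ and $\Delta_r$.

**Auctions.** The seller knows the identities $S=\{1,\dots,n\}$ and their valuations. In [4] a bidder is identified by her valuation. Accordingly, each participant *claims* an identity, and the seller cannot verify the claim. (If he could, valuations would not be private.)

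When the claims are distinct, the auction's behavior depends only on the set of claims. This is without loss of generality if participants arrive in uniformly random order.

An auction is *truthful* if the following holds for every $S_0$ and every $i\in S_0$. When the others report truthfully, claiming $i$ maximizes $i$'s expected utility, and this utility is nonnegative. Expectations are over the auction's coins only.

Our lower bounds use only deviations to absent identities, and they allow lotteries and negative payments. They therefore apply to all individually rational dominant-strategy auctions. Our own auctions are truthful for every realization of their coins. If a claim is invalid or repeated, they choose the null plan and charge nothing.

**Increasing subsequences.** We use two classical facts. Every permutation of $r^2+1$ elements has a monotone subsequence of length $r+1$ [10]. Also, $\ell_j/\sqrt j\to2$ in probability [12, 16].

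By the first fact and symmetry, each block of $r^2+1$ consecutive entries contains an increasing subsequence of length $r+1$ with probability at least $1/2$. Disjoint blocks are independent, so
$$\Pr[\ell_j\le r]\le2^{-\lfloor j/(r^2+1)\rfloor}. \tag{1}$$
Hence $\Lambda_r\le2(r^2+1)$. By the second fact and dominated convergence,
$$\Lambda_r/r^2=\int_0^\infty\Pr[\ell_{\lfloor tr^2\rfloor}\le r]\,dt\to1/4.$$
Finally, $\Lambda_1=\sum_j1/j!$ and $\Lambda_2=\sum_jC_j/j!$, where $C_j$ is the $j$th Catalan number.

## 3 A few departures can erase most of the revenue

We begin informally with a public project and one departure. Arrange the bidders along $[0,1]$ in decreasing order of value, so that length measures share of welfare. Suppose values fall so quickly that a bidder is negligible compared with any bidder noticeably to her left.

Let $x(s)$ be the probability of provision when the absent bidder is at $s$. A bidder at $t<s$ can claim the vacant identity, pay almost nothing, and enjoy the project with probability $x(t)$. So revenue, as a share of welfare, is at most $x(s)-\int_0^sx(t)\,dt$. Give $s$ density $e^{-s}$ and an atom of mass $1/e$ at $1$. The bound then averages to $x(1)/e\le1/e$.

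With $r$ departures, a deviating bidder claims the nearest vacant identity to her right. This is the rule by which patience sorting places a card on a pile. We now give the formal argument.

### 3.1 A Markov chain on submarkets

Fix a public project and a truthful auction. When $X$ is absent, let $x(X)$ be the probability of provision, $u_i(X)$ the utility of $i\notin X$, and $R(X)$ the expected revenue. Truthfulness gives, for $i\notin X$ and $b\in X$,
$$u_i(X)\ge u_b(X-b+i)+(w_i-w_b)\,x(X-b+i). \tag{2}$$

For $i\notin X$ and $0<y<w_i$, let $b$ be the highest-valued member of $X$ with $w_b<y$, breaking ties by index. Put $X^{i,y}=X-b+i$. If there is no such $b$, put $X^{i,y}=\dagger$, and set $x(\dagger)=0$.

**Lemma 3.1.** *For $i\notin X$, we have $u_i(X)\ge\int_0^{w_i}x(X^{i,y})\,dy$.*

*Proof.* Let $A=X+i$ and $b_0=i$. Let $b_1,\dots,b_k$ be the members of $X$ with value below $w_i$, in decreasing order. By (2), for $1\le l\le k$,
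$$u_{b_{l-1}}(A-b_{l-1})\ge u_{b_l}(A-b_l)+(w_{b_{l-1}}-w_{b_l})\,x(A-b_l).$$
Sum these inequalities and use $u_{b_k}(A-b_k)\ge0$. The result is the claim, because $X^{i,y}=A-b_l$ for $w_{b_l}<y<w_{b_{l-1}}$. ∎

Suppose the population has at least $r$ bidders of value zero and more than $r$ of positive value. Define a Markov chain that starts from a set $X_0$ of $r$ zero-valued bidders. At each step, draw an independent *card* $(i,y)$, where $i$ has probability $w_i/W$ and $y$ is uniform on $(0,w_i)$. If $i\in X_t$, stay put. Otherwise move to $X_t^{i,y}$.

Let $\tau$ be the time at which the chain reaches $\dagger$. Every move either ends the chain or increases the total absent value, so $\mathbb E\tau<\infty$. Let $D$ be the occupation distribution,
$$D(X)=\frac{\mathbb E\,|\{t<\tau:X_t=X\}|}{\mathbb E\tau}.$$
It does not depend on the auction.

**Lemma 3.2.** *Every truthful auction has $\mathbb E_{X\sim D}[R(X)]\le W/\mathbb E\tau$.*

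*Proof.* By Lemma 3.1,
$$R(X)=\sum_{i\notin X}\big(w_ix(X)-u_i(X)\big)\le W\cdot\mathbb E[x(X_t)-x(X_{t+1})\mid X_t=X].$$
Sum over $t<\tau$ and take expectations. The right side telescopes to $Wx(X_0)\le W$. ∎

A *descent* is a subsequence $(i_1,y_1),\dots,(i_k,y_k)$ of the cards, in order of drawing, with $y_{l+1}\le w_{i_l}$ for all $l<k$. Its *last value* is $w_{i_k}$.

**Lemma 3.3.** *If $\tau\le j$, the first $j$ cards contain a descent of length $r+1$.*

*Proof.* Let $z_1\ge\dots\ge z_r$ be the values in the current state, and let $z_0=\infty$. We maintain the following invariant: for each $1\le l\le r$ with $z_l>0$, the cards drawn so far contain a descent of length $l$ with last value at least $z_l$. It is vacuous at the start, and staying put preserves it.

Consider a card $(i,y)$ that causes a move. Let $k\le r+1$ be the largest index with $z_{k-1}\ge y$. For each $l\le k$ we have $z_{l-1}\ge y>0$. So the new card extends a descent of length $l-1$ (empty if $l=1$) to one of length $l$ with last value $w_i$.

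If the move is to $\dagger$, then $k=r+1$ and we are done. Otherwise $z_k$ is replaced by the larger value $w_i$. The new sorted values satisfy $z'_l=z_l$ for $l>k$ and $z'_l\le\max\{w_i,z_l\}$ for $l\le k$. So either the old or the new descent of length $l$ witnesses the invariant. ∎

*Proof of Theorem 1.1(b).* Take values $w_i=1/i$ for $1\le i\le N$, together with $r$ zeros. With $H_N$ the harmonic number, $W=H_N$ and $\Delta_r=H_r$. Thus $\Delta_r/W\to0$ as $N\to\infty$.

For a card $(i,y)$ put $g=\ln i/\ln N$. Since $\Pr[g\le t]=H_{\lfloor N^t\rfloor}/H_N\to t$, the variable $g$ converges in distribution to the uniform law on $[0,1]$.

Let $(i',y')$ be another card, with $g'$ defined likewise, and write $y'=Vw_{i'}$ with $V$ uniform on $(0,1)$. The event that $y'\le w_i$ and $g'\le g$ requires
$$0\le g-g'\le\ln(1/V)/\ln N.$$
Its probability therefore tends to $0$.

Fix $j$. With probability $1-o(1)$, the first $j$ cards have distinct $g$-values, and $g$ strictly increases along every descent among them. Given distinctness, the relative order of the $g$-values is uniform. Lemma 3.3 now gives
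$$\liminf_{N\to\infty}\Pr[\tau>j]\ge\Pr[\ell_j\le r].$$
Summing over $j$ with Fatou's lemma yields $\liminf_N\mathbb E\tau\ge\Lambda_r$. Lemma 3.2 completes the proof. ∎

### 3.2 Combinatorial valuations

Without externalities, the seller can exclude one bidder and still serve the rest. The loss is then smaller, but it is still linear in $r$.

**Theorem 3.4.** *For every $r\ge1$ and $\varepsilon>0$ there are a market of unit-demand bidders for identical items, with $\Delta_r\le\varepsilon W$, and a distribution over submarkets missing exactly $r$ bidders, on which every truthful auction has expected revenue at most $(1/(r+1)+\varepsilon)W$.*

*Proof.* Take $n$ items and values $w_i=1/i$ for $i\le n$, so $W=H_n$. Write $w(A)=\prod_{b\in A}w_b$ and $e_k=\sum_{|A|=k}w(A)$. Let each $r$-set $X$ be absent with probability $w(X)/e_r$.

Fix $A=\{b_0<\dots<b_r\}$. When $A-b_l$ is absent, let $x_l$ be the probability that $b_l$ is served and $P_l$ her expected payment. Truthfulness gives $P_r\le w_{b_r}x_r$ and, for $l<r$,
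$$P_l\le w_{b_l}x_l-(w_{b_l}-w_{b_{l+1}})x_{l+1}.$$
Dividing by $w_{b_l}$ and summing,
$$\sum_l\frac{P_l}{w_{b_l}}\le1+\sum_{a,b\in A,\ a<b}\frac{w_b}{w_a}.$$
The expected revenue is $e_r^{-1}\sum_Aw(A)\sum_lP_l/w_{b_l}$. It is therefore at most
$$\frac{e_{r+1}+e_{r-1}\sum_b(b-1)w_b^2}{e_r}\le\frac{e_{r+1}+We_{r-1}}{e_r}.$$
The quantity $k!\,e_k/W^k$ is the probability that $k$ independent draws proportional to $w$ are distinct, and it tends to $1$ as $n\to\infty$. So the bound is $(1+o(1))(W/(r+1)+r)$, while $W\to\infty$ and $\Delta_r=H_r$. ∎

## 4 A matching guarantee on preserved revenue

Like the auction of [4], ours randomizes over a family of deterministic auctions. We describe the family first and then the distribution.

### 4.1 Gates

Fix the efficient outcome for $S$, with plan $\alpha$ and bundles $B_1,\dots,B_n$. By duality for the assignment problem [14], there are prices $\pi(B)\ge0$, with $\pi(\emptyset)=0$, such that each $B_i$ maximizes $v_i(\alpha,B)-\pi(B)$ over the bundles of $\alpha$ and $\emptyset$. Put
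$$\pi_i=\pi(B_i),\qquad w_i=v_i(\alpha,B_i)-\pi_i\ge0.$$
Then $W=\sum_i(\pi_i+w_i)$. Relabel so that $w_1\ge\dots\ge w_n$. We treat a claim of identity $i$ as a *bid* of $w_i$.

For $y>0$, let $n(y)$ and $d(y)$ count the bidders with $w_i\ge y$ in $S$ and in $X$, respectively.

A *gate* is a finite set of positive *levels* $y$, each with an integer *allowance* $a(y)$. It is *open* if, for every level $y$, at least $n(y)-a(y)$ bids are at least $y$. A level is *tight* if this count holds with equality. Under truthful bidding, these conditions read $d(y)\le a(y)$ and $d(y)=a(y)$.

If the gate is closed, the seller chooses the null plan and charges nothing. If it is open, he implements $\alpha$ and gives $B_i$ to the claimant of $i$. She pays $\pi_i$ plus a *surcharge* equal to the largest tight level not exceeding her bid, or $0$ if there is none.

For example, a gate with allowance $0$ at every positive $w_i$ extracts $W$ from the full market. The gate with no levels is always open.

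**Lemma 4.1.** *Every gate is truthful.*

*Proof.* Fix the other participants' claims. If their bids fall short of the required count by two or more at some level, the gate is closed whatever $i$ claims.

Otherwise, let $\theta$ be the largest level at which they fall short by one, or $0$ if there is none. The gate opens exactly when $i$ bids at least $\theta$, and her surcharge is then $\theta$. Truthful reporting gives utility $\max\{w_i-\theta,0\}$. Claiming $b$ gives either $0$ or $v_i(\alpha,B_b)-\pi_b-\theta\le w_i-\theta$. ∎

For a public project, the same proof shows that gates are dominant-strategy truthful for arbitrary nonnegative bids.

### 4.2 Choosing a gate by dealing a hand

Let $U=\sum_{i>r}w_i$. If $U=0$, the auction $\mathcal A$ runs the gate with no levels. Otherwise, let $Y$ be the set of positive values among $w_{r+1},\dots,w_n$, with the probability distribution
$$\nu(y)=\frac1U\sum_{i>r:\ w_i=y}w_i.$$

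A *hand* is a finite, possibly empty, sequence $\xi$ of elements of $Y$. Its weight $\nu(\xi)$ is the product of the probabilities of its entries. Let $f_\xi(y)$ be the length of the longest nonincreasing subsequence of $\xi$ whose entries are all at most $y$. The gate $G_\xi$ has levels $Y$ and allowances
$$a(y)=r-f_\xi(y).$$

A hand is *admissible* if it has no nonincreasing subsequence of length $r+1$. Let $Z$ be the total weight of admissible hands. **The auction $\mathcal A$ draws an admissible hand $\xi$ with probability $\nu(\xi)/Z$ and runs $G_\xi$.**

**Lemma 4.2.** *The admissible hands of length $j$ have total weight at most $\Pr[\ell_j\le r]$. Hence $Z\le\Lambda_r$.*

*Proof.* Draw $j$ independent entries from $\nu$ and break ties uniformly at random. The resulting permutation is uniform. If the hand is admissible, this permutation has no decreasing subsequence of length $r+1$. ∎

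Now fix $X$ with $|X|\le r$. Say that $\xi$ *fits* if $G_\xi$ is open, that is, if $d(y)+f_\xi(y)\le r$ for all $y\in Y$. The empty hand fits. Every fitting hand is admissible, as the largest level shows. Write $y\xi$ for the hand obtained by putting $y$ in front of $\xi$.

**Lemma 4.3.** *If $y\xi$ fits, then $\xi$ fits. If $\xi$ fits and $y\xi$ does not, then $y$ is tight in $G_\xi$.*

*Proof.* We have
$$f_{y\xi}(z)=\begin{cases}f_\xi(z),&z<y,\\ \max\{f_\xi(z),\,1+f_\xi(y)\},&z\ge y.\end{cases}$$
This gives the first claim. In the second case, some $z\ge y$ must satisfy $d(z)+1+f_\xi(y)>r$. Since $d(y)\ge d(z)$, we get $d(y)+f_\xi(y)\ge r$. Equality holds because $\xi$ fits. ∎

*Proof of Theorem 1.1(a).* Truthfulness follows from Lemma 4.1. Assume first that $U>0$.

Consider a fitting hand $\xi$ and an index $i>r$ such that $w_i$ is a tight level. At most $r$ bidders are absent, so the $(i-r)$th highest bid is at least $w_i$. The bidder who submits it pays a surcharge of at least $w_i$. Different indices $i$ give different bidders. By Lemma 4.3, the surcharges in $G_\xi$ therefore total at least
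$$U\sum_{y\text{ tight}}\nu(y)\ \ge\ U\sum_{y\in Y}\nu(y)\,\mathbf 1[y\xi\text{ does not fit}].$$

Let $F_j$ be the total weight of fitting hands of length $j$. Multiply the last bound by $\nu(\xi)$ and sum over fitting hands of length $j$. By the first claim of Lemma 4.3, the result is $U(F_j-F_{j+1})$. Now $F_0=1$, and $F_j\to0$ by Lemma 4.2 and (1). So the expected total surcharge is at least
$$\frac UZ\sum_{j\ge0}(F_j-F_{j+1})=\frac UZ. \tag{3}$$

The empty hand fits and has probability $1/Z$, so bundle prices contribute at least $\sum_{i\in S_0}\pi_i/Z$. Hence
$$\mathbb E[\mathrm{Rev}_{\mathcal A}(S_0)]\ge\frac{U+\sum_{i\in S_0}\pi_i}{\Lambda_r}.$$
This inequality is immediate when $U=0$. Its numerator equals $W-\sum_{i\le r}w_i-\sum_{i\in X}\pi_i$, which is at least $W-2\Delta_r$. ∎

By averaging, for each distribution over submarkets missing at most $r$ bidders, some single deterministic gate achieves the same bound in expectation.

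### 4.3 Sampling the auction efficiently

Given an efficient outcome for $S$, the prices come from one assignment problem. To draw a hand, fix $0<\varepsilon<1$ and set $J=(r^2+1)\lceil\log_2(1/\varepsilon)\rceil$. Choose $j$ uniformly from $\{0,\dots,J-1\}$ and draw $j$ entries from $\nu$. Repeat until the hand is admissible.

The empty hand is always accepted, so at most $J$ trials are needed in expectation. The resulting auction is exactly truthful. The sum in (3) becomes $1-F_J\ge1-\varepsilon$, and the normalizing constant is at most $Z$. So a $1-\varepsilon$ fraction of the guarantee is achieved with one call to winner determination and expected polynomial additional time.

### 4.4 Combinatorial valuations

**Theorem 4.4.** *For combinatorial valuations there is a truthful auction with expected revenue at least $W(S_0)/(|X|+1)$ on every submarket $S_0$.*

*Proof.* Compute the VCG outcome for the claims. For each participant, let $T$ be the set of the others' claims. Guess $b$ uniformly from $S\setminus T$, and set the fee $W(T+b)-W(T)\ge0$. She receives her VCG bundle at her VCG price plus the fee if her reported VCG utility covers the fee. Otherwise she receives and pays nothing.

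The fee does not depend on her claim, and excluding her does not affect the others. So the auction is truthful, with nonnegative payments. The guess is her true identity with probability $1/(|X|+1)$. In that case the fee equals her VCG utility, and she pays her entire value. ∎

## 5 Finite populations and independent departures

### 5.1 Limiting the number of bidders

**Theorem 5.1.** *Let $r\ge1$, $n\ge5r$, and $K=r\min\{r,\ln(n/r)\}$.*

*(a) Every population of $n$ bidders with plan-based valuations and $\Delta_r\le W/4$ has a truthful auction with expected revenue $\Omega(W/K)$ on every submarket missing at most $r$ bidders.*

*(b) There are a public project with $n$ bidders and $\Delta_r\le W/4$, and a distribution over submarkets missing $r$ bidders, on which every truthful auction has expected revenue $O(W/K)$.*

*Proof.* (a) Theorem 1.1(a) gives $\Omega(W/r^2)$. For the other bound, use the notation of Section 4.1 and choose $k>2r$ maximizing $Q=(k-r)w_k$. Then
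$$\sum_{i>2r}w_i\le Q\sum_{i>2r}\frac1{i-r}\le Q\ln(n/r).$$
Run the gate with the single level $w_k$ and an allowance uniform on $\{0,\dots,r\}$. (If $Q=0$, use no levels.) With probability $1/(r+1)$ the level is tight, and at least $k-r$ participants pay the surcharge $w_k$. Expected revenue is therefore at least
$$\frac{Q+\sum_{i\in S_0}\pi_i}{r+1}\ge\frac{W-3\Delta_r}{(r+1)\ln(n/r)}.$$

(b) Let $L=\min\{r,\lfloor\log_2((n/r+3)/4)\rfloor\}$, so that $L\ge1$ and $rL=\Theta(K)$. For $g=1,\dots,L$, take $r2^{g+1}$ bidders of value $2^{-g}$. This uses at most $n-r$ bidders. Give the rest value zero. Then $W=2rL$ and $\Delta_r=r/2$.

In the chain of Section 3.1, the class $g$ of a card is uniform on $\{1,\dots,L\}$. So $r+1$ specified cards form a descent with probability
$$\rho=L^{-(r+1)}\sum_{g_0,\dots,g_r}\ \prod_{l=1}^r\min\{1,2^{g_l-g_{l-1}}\}.$$
Multiply each term by $e^{L/3}\prod_le^{-(g_l-g_{l-1})/3}$, which is at least $1$. Since $\sum_{t\in\mathbb Z}\min\{1,2^t\}e^{-t/3}<6$ and $L\le r$,
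$$\rho\le e^{L/3}(6/L)^r\le(9/L)^r.$$
Put $j=\lfloor(r+1)L/50\rfloor$. By Lemma 3.3,
$$\Pr[\tau\le j]\le\binom j{r+1}\rho\le\frac{eL}{50}\Big(\frac{9e}{50}\Big)^r\le\frac12.$$
Hence $\mathbb E\tau\ge(j+1)/2\ge(r+1)L/100$, and Lemma 3.2 applies. ∎

### 5.2 Independent departures

The distribution in Theorem 1.1(b) correlates the departures. Under independence the exponent falls from $2$ to $3/2$.

**Theorem 5.2.** *Let $r\ge1$ be an integer. Suppose bidder $i$ leaves independently with a known probability $q_i$, where $\sum_iq_i\le r$.*

*(a) For plan-based valuations, some truthful auction has expected revenue $\Omega(r^{-3/2})(W-\Delta_r)$.*

*(b) For every $\varepsilon>0$ there are a public project with $\Delta_r\le\varepsilon W$ and such probabilities $q_i$ for which every truthful auction has expected revenue $O(r^{-3/2})W$.*

*The implied constants are absolute.*

*Proof of (a).* Use the notation of Section 4.1. We have $\sum_i(1-q_i)(\pi_i+w_i)\ge W-\Delta_r$, and the gate with no levels earns $\sum_i(1-q_i)\pi_i$. It suffices to earn $\Omega(r^{-3/2})\sum_i(1-q_i)w_i$ with another auction and take the better of the two.

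Give each positive value $y$ of $w$ the mass $\sum_{i:w_i=y}q_i$. Going downward, split these values greedily into *bands*. A band consists of a top value followed by as many further values as possible whose total mass is at most $1/2$.

For each band but the last, its non-top values together with the next band's top value have mass greater than $1/2$. These sets are disjoint, so there are at most $2r+1$ bands. Choose the band $I$ maximizing $\sum_{w_i\in I}(1-q_i)w_i$, and let $y^*$ be its top value.

Run the gate with levels $I$ and a common allowance $a$. Draw $a$ uniformly from the integers within distance $1+\sqrt{2r}$ of $\mathbb E\,d(y^*)$. There are at most $3+2\sqrt{2r}$ of them.

Condition on the presence of a bidder $i$ with $w_i\in I$. This changes the mean of $d(y^*)$ by at most $1$, and its variance is at most $r$. By Chebyshev's inequality, $d(y^*)$ is a possible allowance with probability at least $1/2$. Independently, with probability at least $1/2$, no bidder at a non-top value of $I$ is absent. If both events occur and $a=d(y^*)$, all levels are tight and $i$ pays the surcharge $w_i$. So expected revenue is at least
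$$\frac{\sum_i(1-q_i)w_i}{4(2r+1)(3+2\sqrt{2r})}.\qquad∎$$

*Proof of (b).* **The market.** Let $\kappa=r/H_n$ and $t_b=\kappa H_b$, so that $0=t_0<\dots<t_n=r$. Take a rate-one Poisson process $\Pi$ on $[0,r]$, and let $b$ be absent when $\Pi$ meets $(t_{b-1},t_b]$.

Departures are then independent, with $q_b\le\kappa/b$ and $\sum_bq_b\le r$. The odds of departure are
$$o_b=\frac{q_b}{1-q_b}=e^{\kappa/b}-1\in[\kappa/b,\ e^\kappa\kappa/b].$$
Let $\sigma(t)=\min\{t,r-t\}$ and $w_b=o_b\,\sigma(t_b)$. As $n\to\infty$ we have $\kappa\to0$, $W\to r^2/4$, and $\Delta_r\to0$.

**A bound on revenue.** For $i\notin X$, let $b$ be the smallest member of $X$ greater than $i$, and put $X'=X-b+i$. By (2), $u_i(X)\ge(w_i-w_b)x(X')$. If there is no such $b$, use $u_i(X)\ge0$.

For $b\notin X'$, let $b^-$ denote the largest member of $X'$ smaller than $b$, or $0$ if there is none. The map $(X,i)\mapsto(X',b)$ is a bijection onto the pairs with $b\notin X'$ and $b^->0$. Under it, $i=b^-$ and $\Pr[X]=\Pr[X']\,o_b/o_i$. Therefore
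$$\mathbb E\sum_{i\notin X}u_i(X)\ge\mathbb E\Big[x(X')\sum_{b\notin X',\ b^->0}\Big(o_b\,\sigma(t_{b^-})-\frac{w_bo_b}{o_{b^-}}\Big)\Big],$$
where $X'$ has the same law as $X$.

Since $q_i\le o_i$, the subtracted terms have total expectation at most $\sum_b(b-1)w_bo_b\le\kappa e^\kappa W=o(1)$. Revenue is welfare minus utility, and $\sigma(t_0)=0$. So, uniformly over truthful auctions,
$$\mathbb E\,R(X)\le\mathbb E|\phi_n|+o(1),\qquad \phi_n=\sum_{b\notin X}o_b\big(\sigma(t_b)-\sigma(t_{b^-})\big),$$
where $b^-$ now refers to $X$.

Let $s(t)$ be the distance from $t$ back to the last point of $\Pi\cup\{0\}$ in $[0,t]$, and put $\psi(t)=\sigma(t)-\sigma(t-s(t))$. The $\phi_n$ are uniformly bounded. They are Riemann sums converging almost surely to $\phi=\int_0^r\psi(t)\,dt$. It remains to show that $\mathbb E|\phi|=O(\sqrt r)$.

**Mean and variance.** We have $|\psi(t)|\le s(t)$, and $s(t)$ is stochastically dominated by an exponential variable of mean $1$. The function
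$$h(t)=\mathbb E\,\sigma(t-s(t))=\int_0^t\sigma(z)e^{-(t-z)}\,dz$$
satisfies $h'=\sigma-h=\mathbb E\psi$. Hence $\mathbb E\phi=h(r)=-\mathbb E\psi(r)$, so $|\mathbb E\phi|\le1$.

For $\delta>0$, the variable $\psi(t+\delta)\mathbf 1[s(t+\delta)<\delta]$ depends only on $\Pi\cap(t,t+\delta]$. It is therefore independent of $\psi(t)$. By Cauchy–Schwarz,
$$|\mathrm{Cov}(\psi(t),\psi(t+\delta))|\le\Big(2\int_\delta^\infty z^2e^{-z}\,dz\Big)^{1/2}.$$
The right side is integrable in $\delta$, so $\mathrm{Var}\,\phi=O(r)$. Thus $\mathbb E|\phi|=O(\sqrt r)$. Dividing by $W\to r^2/4$ proves the claim for large $n$. ∎

## 6 Conclusions and future research

A shrinking market can lose most of its revenue while keeping almost all of its welfare. For plan-based valuations in large markets, the worst-case cost of $r$ departures is exactly the factor $\Lambda_r$. Patience sorting supplies both the worst distribution of departures and the best auction.

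Three questions remain open. The first is whether $1/\Lambda_r$ is still achievable against $\min_{|X|\le r}W(S\setminus X)$ when a few bidders hold much of the welfare. The second is what happens when an outcome has value only if all of its bundles are actually assigned, a case outside our model. The third is the sharp constant for independent departures. Finally, our lower bounds concern ex post truthfulness and make no claim about Bayesian mechanisms.
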